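# A Short Proof of d-Separation for Discrete Causal Graphs with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl and Dechter's theorem on $d$-separation in discrete feedback systems is false as printed. We give a short proof of its corrected form, and show that the same argument covers every graph and query for which the printed statement is true.

## 1 INTRODUCTION

In an acyclic causal graph with independent disturbances, $d$-separation implies conditional independence [Verma and Pearl, 1988]. Pearl and Dechter (1996, Theorem 2) asserted the same for cyclic graphs, assuming finite domains and a unique solution for each value of the disturbances.

That assertion cannot be proved, because Neal (2000) gave a counterexample. Equations that lie downstream of the variables of interest can restrict their values. Neal also reported a repair suggested by Pearl, which is to require that the solution be reached by causal updating. Forré and Mooij (2017, 3.8.12) proved the version now standard, in which every ancestral subsystem has a unique solution. Their proof factorizes the ancestral marginals, deduces the undirected Markov property for the moralized ancestral graphs, and then uses the equivalence of moral separation with $d$-separation.

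In this paper we prove the corrected theorem directly from the definitions. We divide the equations into two groups that share only conditioning variables, and observe that $\{X=x,Y=y,Z=z\}$ is then the intersection of two independent events. The whole proof is Lemmas 1 and 2. It needs no moral graph, no factorization over nodes, no theorem on Markov fields, and no discretization of the disturbances. Its hypothesis follows from either earlier repair.

We also determine exactly which independencies follow from Pearl and Dechter's original hypothesis. All of them come from Lemma 2.

## 2 CAUSAL GRAPHS AND THEORIES: A REVIEW

### 2.1 GRAPHS

Graphs are finite and directed, and may have cycles. Each node counts as its own ancestor and descendant. We write $An(S)$ for the set of ancestors of $S$, and call $S$ *ancestral* if $An(S)=S$. A *path* is a sequence of distinct nodes with a specified arrow, in either direction, between consecutive ones. An interior node is a *collider* if both of its arrows on the path point into it. Throughout, $X,Y,Z$ are disjoint sets of nodes and $W=X\cup Y\cup Z$.

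**Definition 1** ($d$-separation) *A path is blocked by $Z$ if it has an interior non-collider in $Z$ or a collider outside $An(Z)$. If all paths between $X$ and $Y$ are blocked, $Z$ $d$-separates $X$ from $Y$.*

### 2.2 CAUSAL THEORIES

**Definition 2** *A causal theory consists of variables $V=\{X_1,\ldots,X_n\}$ with finite or countable domains, random disturbances $U_1,\ldots,U_n$ with arbitrary domains, and equations*

$$x_i=f_i(pa_i,u_i),\qquad PA_i\subseteq V\setminus\{X_i\}, \tag{1}$$

*which have exactly one solution for each $u$. The $f_i$ are measurable. The causal graph has an arrow into $X_i$ from each member of $PA_i$. The theory is semi-Markovian if the $U_i$ are mutually independent.*

We call the unique solution the *actual solution*, and write $P$ for its distribution. Given $u$, an assignment of values to $V$ *solves* a set $S\subseteq V$ if it satisfies Eq. (1) for every $X_i\in S$. This condition involves only the disturbances $U_S=(U_i:X_i\in S)$.

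**Definition 3** *An ancestral set $A\supseteq W$ determines $W$ if, for each $u$, every assignment that solves $A$ agrees on $W$ with the actual solution.*

The original proof takes it for granted, in its Lemma 5, that $An(W)$ determines $W$. This is the step that Neal refuted.

## 3 THE MAIN RESULTS

The corrected theorem makes that step a hypothesis.

**Theorem 1** *Consider a semi-Markovian theory in which $An(W)$ determines $W$. If $Z$ $d$-separates $X$ from $Y$ in the causal graph, then $X$ and $Y$ are independent given $Z$.*

Forré and Mooij's condition implies the hypothesis at once, since it gives uniqueness on all of $An(W)$.

Pearl's condition implies it too. An *update* resets one or more variables to the right-hand sides of their equations. Suppose that, for each $u$, the actual solution can be reached by updates from every assignment. If we start from an assignment that solves $An(W)$, no update ever changes a value in $An(W)$. Those values must therefore be the actual ones already.

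As in the original paper, dependent disturbances are handled by an *augmented graph*. This is the causal graph together with parentless dummy nodes, each pointing at two nodes of $V$, such that $U_S$ and $U_{S'}$ are independent whenever $S,S'\subseteq V$ are disjoint and have no dummy parent in common.

**Corollary 1** *Theorem 1 holds for theories that are not semi-Markovian, if $d$-separation is tested in an augmented graph.*

To say what remains true with no added hypothesis, we need two graphical notions. Call a node *cyclic* if it lies on a directed cycle.

**Definition 4** (split) *A split of an ancestral set $A\supseteq W$ is a partition $A=L\cup R$ such that $X\subseteq L$, $Y\subseteq R$, and every arrow between $L$ and $R$ starts in $Z$.*

**Definition 5** (closure) *The set $Cl(W)$ is obtained from $W$ by applying two rules for as long as possible: (a) add a parent of a member; (b) add a cyclic descendant of a cyclic member.*

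**Theorem 2** *Let $G$ be a directed graph without self-loops. Then $X$ and $Y$ are independent given $Z$ in every semi-Markovian theory with finite domains and causal graph $G$ if and only if $Cl(W)$ has a split.*

To our knowledge Theorem 2 is new. The closest result is the $p$-separation criterion of Ferradini et al. (2025), which is sound and complete for a larger class of finite models that need not have unique solutions.

### 3.1 EXAMPLES

Pearl and Dechter's example has the graph $X_1\to X_3\rightleftarrows X_4\leftarrow X_2$. Take $X=\{X_1\}$ and $Y=\{X_2\}$. For $Z=\emptyset$, the closure splits into $\{X_1\}$ and $\{X_2\}$. For $Z=\{X_3,X_4\}$, it splits into $\{X_1,X_3\}$ and $\{X_2,X_4\}$. Both independencies claimed for this graph are thus correct.

The next theory is a reduced form of Neal's counterexample. The variables are bits, arithmetic is modulo 2, and $U_1$ is a fair coin:

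$$x_1=u_1,\quad x_2=x_3,\quad x_3=x_2,\quad x_4=x_5,\quad x_5=(x_1+x_2)(1+x_4). \tag{2}$$

The last two equations are solvable only if $x_1=x_2$, so the unique solution is $(u_1,u_1,u_1,0,0)$. Hence $X_1$ and $X_2$ are dependent, although their only connecting path, $X_1\to X_5\leftarrow X_2$, is blocked by $\emptyset$. Here $An(W)=\{X_1,X_2,X_3\}$ does not determine $W$, and $Cl(W)=V$ has no split.

## 4 PROOFS OF THE MAIN RESULTS

### 4.1 THE CORRECTED THEOREM

The proof has two steps. The first uses the device of deleting the arrows out of $Z$, known from the pruning test for acyclic graphs [Darwiche, 2009, Chapter 4].

**Lemma 1** *In any directed graph, if $Z$ $d$-separates $X$ from $Y$, then $An(W)$ has a split.*

**Proof:** Restrict the graph to $An(W)$, delete the arrows that start in $Z$, and call the result $H$. It suffices to show that no path in $H$ joins $X$ to $Y$. We can then let $L$ be the set of nodes joined to $X$ in $H$, and $R$ the rest.

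Suppose there is such a path, and choose one, $p$, with the fewest colliders. Each interior non-collider starts an arrow of $H$, so it is not in $Z$. Since $p$ is blocked, it has a collider $c\notin An(Z)$. As $c\in An(W)$, a directed path $q$ leads from $c$ to $X$ or to $Y$, say to $X$. This path avoids $Z$, so it lies in $H$.

Follow $q$ backward from its end in $X$ until it first meets the part of $p$ that runs from $c$ to $Y$, and continue along $p$ to $Y$. Every collider of the new path is a collider of $p$ strictly beyond $c$. This contradicts the choice of $p$. ∎

The second step joins partial solutions that agree on $Z$. Pearl and Dechter's Lemma 4 does this in order to count solutions, whereas we ask only whether they exist. Deriving conditional independence from product events in the disturbances is the basic idea of Garrabrant et al. (2024). Dadgostari and Nazemi (2026) use two blocks of disturbances in a similar way for the four-node graph of Section 3.1.

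**Lemma 2** *Suppose that $A$ determines $W$ and has a split $L\cup R$ with $U_L$ independent of $U_R$. Then $X$ and $Y$ are independent given $Z$.*

**Proof:** Define the events

$$E_{xz}=\{\text{some assignment with } X=x,\ Z=z \text{ solves } L\},$$
$$F_{yz}=\{\text{some assignment with } Y=y,\ Z=z \text{ solves } R\}.$$

They are measurable because there are only countably many assignments. We claim that

$$\{X=x,\ Y=y,\ Z=z\}=E_{xz}\cap F_{yz}. \tag{3}$$

If the left side occurs, the actual solution witnesses both events. Conversely, take a witness for each event, and form the assignment that follows the first on $L$ and the second elsewhere. It agrees with the first on $L\cup Z$ and with the second on $R\cup Z$. By Definition 4, the equations of $L$ mention only variables in $L\cup Z$, and those of $R$ only variables in $R\cup Z$. So the new assignment solves $A$ and has the values $x,y,z$. Since $A$ determines $W$, these are the actual values.

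Now $E_{xz}$ depends only on $U_L$, and $F_{yz}$ only on $U_R$. Therefore

$$P(x,y,z)=\Pr(E_{xz})\Pr(F_{yz}). \tag{4}$$

For each $z$ with $P(z)>0$, this writes $P(x,y\mid z)$ as a function of $x$ times a function of $y$, which is the required independence. ∎

**Proof of Theorem 1:** Apply Lemma 2 to the split of $An(W)$ given by Lemma 1. ∎

**Proof of Corollary 1:** Apply Lemma 1 to the augmented graph. A dummy node is not in $Z$, so it lies on the same side as each of its children in $An(W)$. Discarding the dummy nodes thus leaves a split of $An(W)$ whose sides have no dummy parent in common. Then $U_L$ and $U_R$ are independent, and Lemma 2 applies. ∎

These proofs are unchanged if self-loops are allowed. If Definitions 2 and 3 are required only for almost every $u$, then Eq. (3) holds up to a null set, which is enough for Eq. (4).

### 4.2 THE SCOPE OF THE ORIGINAL STATEMENT

Theorem 1 does not depend on this subsection.

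**Lemma 3** *In every causal theory, $Cl(W)$ determines $W$.*

**Proof:** Let $A=Cl(W)$, and let $D$ be the set of descendants of the cyclic nodes of $A$. Both $A$ and $V\setminus D$ are ancestral. Fix $u$, let $v$ be the actual solution, and let $a$ solve $A$. The set $A\setminus D$ is ancestral and has no cyclic node, so $a$ and $v$ agree on it, by induction along a topological order.

We may therefore assign the values of $a$ to $A$ and those of $v$ to $V\setminus D$, which satisfies the equations of both sets. The remaining nodes, $D\setminus A$, are not cyclic, by rule (b). Their values can be computed from Eq. (1) in topological order. The result solves $V$, so it equals $v$. Hence $a=v$ on $A$. ∎

**Proof of Theorem 2:** If $Cl(W)$ has a split, Lemmas 2 and 3 give the independence.

Suppose it has none. Then some path $p$ in $Cl(W)$ joins $X$ to $Y$ and uses no arrow that starts in $Z$. Otherwise the nodes joined to $X$ by such paths would form the side $L$ of a split. Note that every node of $p$ in $Z$ is a collider. We construct a dependence by combining the familiar parity model on a path with Neal's mechanism from Eq. (2).

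Each variable will be a finite vector of bits, with one equation for each bit. A variable with no bits is constant. Arithmetic is modulo 2.

*The path.* Give each node of $p$ one bit. If no arrow of $p$ enters the node, this bit is a fair coin taken from the node's disturbance. Otherwise it is the sum of the bits of the node's parents along $p$. Coins and colliders alternate along $p$. If the coins are $r_0,\ldots,r_k$ in order, then the end in $X$ holds $r_0$, the end in $Y$ holds $r_k$, and the colliders hold $c_j=r_{j-1}+r_j$ for $1\le j\le k$. Thus $r_0,c_1,\ldots,c_k$ are independent fair bits, and

$$r_0+r_k=c_1+\cdots+c_k. \tag{5}$$

*Copying.* A bit $b$ at a node $M$ can be copied to another node $N$ in two situations, which reverse the two rules of Definition 5.

(a) If $M$ is a parent of $N$, give $N$ a new bit $g$ with the equation $g=b$.

(b) Suppose $M$ and $N$ are cyclic and $M$ is a descendant of $N$. Place new bits around a cycle through $N$, each equal to its predecessor. They have a common value $g$, so far unconstrained. Relay $g$ to $M$ by new bits along a directed path. Place further new bits around a cycle through $M$, each equal to its predecessor, except that the bit $h$ at $M$ obeys

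$$h=(b+g)(1+h^-),$$

where $h^-$ is the preceding bit on that cycle. To put this in the form of Eq. (1), replace the bits $b$ and $g$ at $M$ by the right-hand sides of their own equations. The second cycle requires $h=(b+g)(1+h)$, which holds exactly when $g=b$ and $h=0$.

In both cases the old equations are untouched, the solution remains unique, and every new bit equals $b$ or $0$.

*The dependence.* Every collider of $p$ lies in $Cl(W)$. Repeated copying therefore delivers each $c_j$ to a chosen node of $W$. Let $c_X,c_Y,c_Z$ be the sums of the $c_j$ whose chosen nodes lie in $X,Y,Z$, respectively. By Eq. (5),

$$r_0+c_X=(r_k+c_Y)+c_Z.$$

Every bit held in $Z$ equals $0$ or one of the $c_j$, so the left side is a fair bit given $Z$. The left side is a function of $X$, while the right side is a function of $Y$ and $Z$. Hence $X$ and $Y$ are dependent given $Z$.

If one requires each $f_i$ to depend on all of its parents in $G$, give every node one more bit, with right-hand side $0$, and let each child copy it. This does not affect the argument. ∎

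## 5 CONCLUSION

The validity of $d$-separation in discrete feedback systems rests on Eq. (3): once $Z$ is fixed, the relevant equations form two systems driven by independent disturbances. The ancestors of the query supply the relevant equations whenever they determine it. If only the full system is known to have a unique solution, the ancestors must be replaced by $Cl(W)$, and the resulting test is both sound and complete.
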